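# On the use of a constant gain for Monte Carlo integration: an exactly weighted version of stochastic approximation Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dynamically weighted estimator of stochastic approximation Monte Carlo (SAMC) is justified by letting the gain factor tend to zero. We show that this is unnecessary if the samples that determine the weights are stored and continue to be updated. The resulting algorithm is a reversible Markov chain whose stationary output is correctly weighted at every constant gain. Suppose that the ideal chain, which is given the unknown subregion weights, has a spectral gap. Let there be m equally sampled subregions, with log-weights known to within D ≥ 1. Then O(mD log m) stored samples and a gain of order 1/log m, with constants depending only on ε, give a relaxation time per stored sample at most 1 + ε times that of the ideal chain. For lazy proposals, the same factor bounds the asymptotic variance per Metropolis–Hastings step for every square integrable function. Up to logarithmic factors, mD samples are necessary for any scheme of the same product form whose weights are exact, are fixed functions of its state, and have moderate relative variance.

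## 1. Introduction

On a rugged energy landscape, the Metropolis–Hastings (MH) algorithm can need a time exponential in the barrier height to leave a local minimum. Multicanonical sampling (Berg and Neuhaus, 1991), the Wang–Landau algorithm (Wang and Landau, 2001) and SAMC (Liang et al., 2007) address this by reweighting parts of the sample space. Let

$$f(x)\propto\psi(x),\qquad x\in\mathcal X,$$

be the target density. Let $E_1,\dots,E_m$, $m\ge2$, partition $\mathcal X$, let $J(x)$ be the index of the subregion containing $x$, and let $\omega_i=\int_{E_i}\psi>0$. For $\theta\in\mathbb R^m$, let $P_\theta$ be the MH kernel, with a fixed proposal, for the density

$$f_\theta(x)\propto\psi(x)e^{-\theta_{J(x)}}.\tag{1}$$

Given desired frequencies $\pi_i>0$ summing to one, the choice $\theta_i^*=\log(\omega_i/\pi_i)$ gives $E_i$ probability $\pi_i$. Write $f_*$ and $P_*$ for this choice. We call $P_*$ the *ideal chain* and denote its spectral gap by $\lambda$. It cannot be run, because the $\omega_i$ are unknown.

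SAMC learns $\theta^*$ by penalizing each visit to a subregion. Liang (2009) proposed to estimate $E_fh=\int hf$ during the learning, giving each sample the current weight $e^{\theta_{J(x)}}$. He related this to the principle of invariance with respect to importance weights (IWIW) of Wong and Liang (1997). The justification requires a vanishing gain, as do later convergence results for related algorithms (Fort et al., 2015, 2018; Benaïm and Bréhier, 2019). At constant gain, correct weighting can be lost in two steps (Section 2.1). A persistent bias is known for the closely related metadynamics algorithm (Jourdain et al., 2021).

In this paper, we show that a sampler can be self-adjusting, exactly weighted, and almost as efficient as the ideal chain. The histogram of past samples is replaced by the histogram of $K$ stored samples, which keep moving. Suppose that $\lambda>0$ and that $\theta^*$ is known to within $D\ge1$. We prove the following, where (ii) is stated for uniform $\pi$.

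(i) For every gain and every $\pi$, the stationary output is correctly weighted. The estimator is consistent for integrable $h$ and asymptotically normal for square integrable $h$ (Theorem 2.2).

(ii) Take a gain of order $\varepsilon^4/\log m$ and $K$ of order $\varepsilon^{-6}mD\log m$. Then the unordered population has relaxation time at most $(1+\varepsilon)/\lambda$ sweeps of $K$ steps (Theorem 2.1). For lazy proposals, the asymptotic variance per single step is at most $1+\varepsilon$ times that of the ideal chain (Theorem 2.3), and there is an explicit polynomial bound on the burn-in (Corollary 2.1). Neither tuning parameter depends on $\lambda$ or on the run length.

(iii) For any scheme of the same product form, with exact weights that are fixed functions of its state, the relative second moment of the weights is exponentially large in $mD/(K+m)$ for some target (Theorem 2.4).

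Interacting replicas are not new. Quadratic penalties on replica averages are used in restrained-ensemble simulation (Roux and Weare, 2013). Replicated chains with two-sample moves appear in recent work on approximate counting (Liu and Meng, 2026). The closest work is that of Lelièvre et al. (2025), who replace vanishing adaptation by a mean-field interaction and obtain convergence rates in the limit of infinitely many diffusions.

For finitely many particles with a convex interaction, Wang (2024) obtains rates by assuming functional inequalities uniformly over the biases that the population can generate. In our setting these biases can include the one that returns $f$ itself, for which the gap may be exponentially small. The main difficulty, and to our knowledge the new point, is to treat a finite population using the gap of the single kernel $P_*$. No quantitative mixing assumption is made on the other kernels, and the subregions need not be connected.

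## 2. Use of a constant gain for Monte Carlo integration

### 2.1. SAMC and its equilibrium version

An iteration of SAMC with gain $\gamma$ draws $x_{t+1}$ from $P_{\theta_t}(x_t,\cdot)$ and adds $\gamma\{I(x_{t+1}\in E_i)-\pi_i\}$ to $\theta_{ti}$. A weighted sample $(x,w)$ is *correctly weighted* if $E[wh(x)]=cE_fh$ for a constant $c>0$ not depending on $h$. For uniform $\pi$, the proof of Theorem 2.2 in Liang (2009) shows that one iteration preserves this property if $\theta_t$ is fixed and $x_t\sim f_{\theta_t}$.

That argument cannot be iterated. Take two states of equal mass, each forming a subregion, and always propose the other state. Let $\theta_0=(\gamma,0)$ and $x_0\sim f_{\theta_0}$, and ignore common deterministic shifts of $\theta$. With probability $1/(1+e^\gamma)$, we have $x_1=1$, $\theta_1=(2\gamma,0)$, and $x_2=2$ with weight 1. Otherwise $x_1=2$, $\theta_1=(\gamma,\gamma)$, and $x_2=1$ with weight $e^\gamma$. The weighted masses are in the ratio $e^{2\gamma}:1$ instead of $1:1$.

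We therefore modify the algorithm. Fix a population size $K\ge2$, a gain $\gamma>0$, and an initial guess $\theta_0$, which may be zero. With $\pi_{\min}=\min_i\pi_i$, put

$$\gamma_i=\gamma\pi_{\min}/\pi_i,\qquad \kappa=\gamma K\pi_{\min}=K\pi_i\gamma_i,\qquad \ell=\log(1/\pi_{\min}).$$

The state is a population $X=(x^1,\dots,x^K)$, and iteration $t$ is as follows.

*Equilibrium SAMC algorithm:*

(i) (Selection) Choose $k$ uniformly from $\{1,\dots,K\}$ and set $x_t=x^k$.

(ii) (Weighting) Set $\theta_{ti}=\theta_{0i}+\gamma_i\,\#\{j\ne k:x^j\in E_i\}$ for each $i$.

(iii) (MH sampling) Draw $x_t'$ from $P_{\theta_t}(x_t,\cdot)$ and replace $x^k$ by $x_t'$.

Each iteration costs one MH update. For uniform $\pi$, step (ii) is the constant-gain SAMC rule, with the other stored samples in place of the past. With $w_t=e^{\theta_{tJ(x_t)}}$ and $w_t'=e^{\theta_{tJ(x_t')}}$, the estimator is

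$$\widehat h_n=\frac{\sum_{t=1}^n\{w_th(x_t)+w_t'h(x_t')\}}{\sum_{t=1}^n(w_t+w_t')}.\tag{2}$$

Let $N_i$ be the number of members of $X$ in $E_i$, and define

$$\Pi(X)\propto\prod_{k=1}^K\psi(x^k)\,\exp\Big\{-\sum_{i=1}^m\big[\theta_{0i}N_i+\tfrac12\gamma_iN_i(N_i-1)\big]\Big\}.\tag{3}$$

Under $\Pi$, the conditional density of $x^k$ given the other samples is (1), with $\theta$ as in step (ii). Hence the kernel $P$ of the algorithm is reversible with respect to $\Pi$.

We use conditions (A₁)–(A₃) of the Appendix. They say, respectively, that $\lambda>0$, that $\theta_0-\theta^*$ has range at most $D$ with $D\ge1$, and that the proposal is lazy.

Rescaling $\psi$ or adding a constant to $\theta_0$ changes neither $P$ nor (2). In the analysis of the algorithm we therefore assume that $\psi=f$ and that $d_i=\theta_{0i}-\theta_i^*$ satisfies $\sum_i\pi_id_i=0$. Under (A₂), $|d_i|\le D$. Define

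$$v_i=d_i+\gamma_iN_i-\kappa,\qquad \Delta=\max_iv_i-\min_iv_i,\qquad \nu_i=\frac{N_i}{K\pi_i}=1+\frac{v_i-d_i}{\kappa}.\tag{4}$$

Thus $v$ is the centered error of the current log-weights. Since $\sum_i\pi_iv_i=0$, we have $\min v\le0\le\max v$ and $|v_i|\le\Delta$.

Write $X=(x,y)$, where $x=x^1$ and $y=(x^2,\dots,x^K)$. Let $\theta(y)$ be the vector of step (ii) for $k=1$, and abbreviate the subscript $\theta(y)$ to $y$. Put

$$u_j=\theta_j(y)-\theta_j^*-\kappa=v_j-\gamma_jI(x\in E_j),\qquad Z=\sum_j\pi_je^{-u_j}.$$

Both depend on $y$ only, and

$$f_y(x)=f_*(x)e^{-u_{J(x)}}/Z.\tag{5}$$

Unmarked expectations are taken under $\Pi$ or under the stationary chain.

### 2.2. Rate of convergence

The order of the stored samples plays no role, so we consider functions $F$ that are symmetric in $x^1,\dots,x^K$. For these, the Dirichlet form of $P$ is $\mathcal E(F)=E\,\mathcal E_y(F(\cdot,y))$, with $\mathcal E_\theta$ as in the Appendix. Define

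$$\mathrm{Gap}=\inf\{\mathcal E(F)/\mathrm{Var}\,F:\ F\in L^2(\Pi)\text{ symmetric and nonconstant}\}.$$

By truncation, it suffices to consider bounded $F$. For comparison, $K$ independent ideal chains updated in random order have gap $\lambda/K$.

We first introduce three lemmas. Let

$$a_i=\min\Big\{1,\ \exp\big(v_i-\gamma_i-\max_{j\ne i}v_j\big)\Big\}.$$

Then $a_{J(x)}=\exp(u_{J(x)}-\max u)$, and

$$e^{v_i-\max v-\gamma}\le a_i\le e^{v_i-\max v}.\tag{6}$$

With $\bar F(y)=\int F(x,y)f_*(x)\,dx$, define

$$\mathcal D(F)=K\,E\big[a_{J(x)}(F-\bar F)^2\big]=K\,E\Big[\frac{e^{-\max u}}{Z}\,\mathrm{Var}_{f_*}F(\cdot,y)\Big].\tag{7}$$

The two expressions agree by (5). This is the Dirichlet form of an auxiliary process in which each sample in $E_i$ is replaced, at rate $a_i$, by an independent draw from $f_*$. Only the samples in the most overpenalized subregions are sure to move quickly in this process. That will be enough.

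**Lemma 2.1.** *For every $y$ and every $\varphi\in L^2(f_*)$,*

$$\mathcal E_y(\varphi)\ge e^{-\max u}Z^{-1}\mathcal E_*(\varphi).$$

*Consequently $K\mathcal E(F)\ge\lambda\mathcal D(F)$ for symmetric $F$.*

**Proof.** By (5), $f_y\ge e^{-\max u}Z^{-1}f_*$ pointwise. Insert this in formula (18) of the Appendix, and then use the definition of $\lambda$. □

Comparisons of this kind are standard; see Madras and Piccioni (1999). The next lemma adapts the trickle-down argument of Oppenheim (2018) and its use for log-concave measures by Anari et al. (2019) and Cryan et al. (2021).

**Lemma 2.2.** *For $b>0$, let $B_b=\{\max_i|v_i|\le b\}$. For bounded symmetric $F$,*

$$\min_{c\in\mathbb R}E[(F-c)^2;B_b]\le e^{2b+\gamma}\mathcal D(F).$$

**Proof.** Call a law on $\mathcal X^r$ *repulsive* if its density is proportional to $\prod_kf_*(x^k)\prod_ic_i(N_i)$, where each $c_i$ is a positive log-concave sequence. The law $\Pi$ is repulsive, and conditioning on some coordinates preserves this property.

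*Step 1.* We show that, under any repulsive law with $r\ge2$,

$$\mathrm{Cov}\big(\varphi(x^1),\varphi(x^2)\big)\le0\quad\text{for all bounded }\varphi.\tag{8}$$

Given the labels $J_k=J(x^k)$, the coordinates are independent with laws $f(\cdot\mid E_{J_k})$. We may therefore take $\varphi$ to be a function of the label.

For $r=2$, log-concavity gives $P(J_1=i,J_2=j)=p_ip_j-p_i'I(i=j)$, with $p_i\propto\pi_ic_i(1)/c_i(0)$ and $p_i'\ge0$. Subtract a constant from $\varphi$ so that $\sum_ip_i\varphi(i)=0$. The covariance is then at most $E[\varphi(J_1)\varphi(J_2)]\le0$.

For $r\ge3$, use induction. The operator $T\varphi(i)=E[\varphi(J_2)\mid J_1=i]$ is self-adjoint in $L^2$ of the law of $J_1$, and its matrix has positive entries. Hence each eigenvalue $t$ on mean-zero functions satisfies $t<1$. For a corresponding eigenfunction of unit norm, the induction hypothesis applied conditionally on $x^3$ gives

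$$t=E[\varphi(J_1)\varphi(J_2)]\le E\big[E(\varphi(J_1)\mid x^3)^2\big]=t^2.$$

Thus $t\le0$, which proves (8).

*Step 2.* Let $\Gamma$ be a repulsive law on $\mathcal X^K$. Put $F_r=E_\Gamma(F\mid x^1,\dots,x^r)$ and $I_r=E_\Gamma(F_r-F_{r-1})^2$. For $1\le r<K$, condition on $x^1,\dots,x^{r-1}$, and write $G=F_{r+1}-F_{r-1}$ and $\varphi(x^r)=F_r-F_{r-1}$. The function $\varphi$ has mean zero. By symmetry, the conditional means of $G$ given $x^r$ and given $x^{r+1}$ are $\varphi(x^r)$ and $\varphi(x^{r+1})$. By (8),

$$0\le E_\Gamma\big(G-\varphi(x^r)-\varphi(x^{r+1})\big)^2\le E_\Gamma G^2-2E_\Gamma\varphi(x^r)^2.$$

Averaging over the conditioning gives $I_r\le I_{r+1}$. Therefore

$$\mathrm{Var}_\Gamma F=\sum_{r=1}^KI_r\le KI_K\le K\,E_\Gamma(F-\bar F)^2.$$

The last step uses symmetry and the least squares property of conditional expectation.

*Step 3.* For $M>0$, let $W_M=\exp\{-M\sum_i(|v_i|-b)_+\}$. The law $\Gamma\propto W_M\Pi$ is repulsive, because $(|v_i|-b)_+$ is convex in $N_i$. Hence

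$$\min_cE[(F-c)^2;B_b]\le\min_cE[(F-c)^2W_M]\le K\,E[(F-\bar F)^2W_M].$$

As $M\to\infty$, the right side tends to $K\,E[(F-\bar F)^2;B_b]$. Finally, $a_i\ge e^{-2b-\gamma}$ on $B_b$ by (6). □

Outside $B_b$ we use a Lyapunov function, following the method of Bakry et al. (2008). The function is a smooth version of $e^{s\Delta}$. For $s>0$, set

$$V_\pm=\sum_i\pi_ie^{\pm sv_i},\qquad V=V_+V_-,\qquad \alpha_i=\frac{\pi_ie^{sv_i}}{V_+},\qquad \beta_i=\frac{\pi_ie^{-sv_i}}{V_-}.$$

Put $r_i=\nu_ia_i$ and $\rho=\sum_i\pi_ir_i\le1$. With $e_i$ the $i$th unit vector, the auxiliary process acts on functions of the counts through

$$\mathcal LV(N)=K\sum_{i,j}\pi_ir_i\pi_j\{V(N-e_i+e_j)-V(N)\}.$$

**Lemma 2.3.** *We have $E\,\mathcal LV=0$ and, for bounded symmetric $F$,*

$$E\big[F^2\,(-\mathcal LV/V)\big]\le\mathcal D(F).\tag{9}$$

*If $\eta=2s\gamma\le1$, then*

$$\frac{\mathcal LV}{s\kappa V}\le(1+\eta)\sum_i\beta_ir_i-(1-\eta)\sum_i\alpha_ir_i+2\eta\rho.\tag{10}$$

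**Proof.** For bounded symmetric $G$, the bilinear form associated with (7) satisfies

$$\mathcal D(G,V)=K\,E[a_{J(x)}G\,(V-\bar V)]=-E[G\,\mathcal LV].$$

Taking $G=1$ gives the first claim. For (9), take $G=F^2/V$. Write the covariance under $f_*$ as half the mean product of increments between two independent draws, and use

$$(F^2/V-F'^2/V')(V-V')\le(F-F')^2.$$

Under $\mathcal L$, the coordinate $v_i$ rises by $\gamma_i$ at rate $K\pi_i(\rho-\pi_ir_i)$ and falls by $\gamma_i$ at rate $K\pi_ir_i(1-\pi_i)$. Its drift is therefore $\kappa(\rho-r_i)$, and its squared jumps accumulate at rate at most $\gamma\kappa(\rho+r_i)$. A jump of $s(v_i-v_j)$ has size at most $\eta\le1$. Using $e^t-1\le t+t^2$ for $|t|\le1$, and $(t-t')^2\le2t^2+2t'^2$, we obtain

$$\mathcal Le^{s(v_i-v_j)}\le s\kappa\,e^{s(v_i-v_j)}\{r_j-r_i+\eta(2\rho+r_i+r_j)\}.$$

Multiplying by $\pi_i\pi_j/V$ and summing gives (10). □

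The accuracy of the algorithm is governed by

$$\zeta=\frac{2D}{\kappa}+13\sqrt{\gamma\ell}.\tag{11}$$

The first term measures the distortion of the histogram needed to store the weights. The second measures the fluctuation of the weights.

**Proposition 2.1.** *Assume (A₂) and $\zeta\le1/50$, and take $s=\sqrt{\ell/\gamma}$. Then*

$$\mathcal LV/V\le s\kappa\,(\zeta-1+e^{-\Delta}),\tag{12}$$

$$\Lambda:=E\,e^{4(\Delta+\gamma)}\le e^{13\zeta}.\tag{13}$$

**Proof.** Put $\chi=\sqrt{\gamma\ell}=\ell/s=s\gamma$. Since $\ell\ge\log2$ and $D\ge1$,

$$\chi\le\zeta/13\le1/650,\qquad s\ge400,\qquad\gamma\le\chi/400,\qquad 1/\kappa\le\zeta/2.\tag{14}$$

Let $z_i^+=\max v-v_i$ and $z_i^-=v_i-\min v$. By Jensen's inequality,

$$\exp\Big(s\sum_i\alpha_iz_i^+\Big)\le\sum_i\alpha_ie^{sz_i^+}=\frac{e^{s\max v}}{V_+}\le e^\ell.$$

Hence $\sum_i\alpha_iz_i^+\le\chi$, and likewise $\sum_i\beta_iz_i^-\le\chi$.

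By (4) and $\kappa\ge1$, we have $1-D/\kappa-z_i^+\le\nu_i\le1+D/\kappa+z_i^-$. Together with (6) and $\nu_i\ge0$, this gives

$$r_i\ge\nu_ie^{-z_i^+-\gamma}\ge1-D/\kappa-\gamma-2z_i^+,$$

$$r_i\le\nu_ie^{z_i^--\Delta}\le e^{-\Delta}+D/\kappa+2z_i^-.$$

In the second line we used that the exponential is bounded by 1 and 1-Lipschitz on $(-\infty,0]$.

With $\xi=D/\kappa+\gamma+2\chi$, it follows that $\sum_i\alpha_ir_i\ge1-\xi$ and $\sum_i\beta_ir_i\le e^{-\Delta}+\xi$. The right side of (10) is then at most $e^{-\Delta}-1+2\xi+4\eta$. Since $2\xi+4\eta=2D/\kappa+2\gamma+12\chi\le\zeta$, (12) holds.

From $E\,\mathcal LV=0$ and (12), we get $E[V(1-e^{-\Delta})]\le\zeta EV$. On $\{\Delta>3\zeta\}$ we have $1-e^{-\Delta}\ge2\zeta$, so this event contributes at most half of $EV$. Since $e^{s\Delta-2\ell}\le V\le e^{s\Delta}$,

$$Ee^{s\Delta}\le e^{2\ell}EV\le2e^{2\ell+3s\zeta}\le e^{3\ell+3s\zeta}.$$

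As $s\ge4$, Jensen's inequality and (14) give $\Lambda\le e^{12\chi+12\zeta+4\gamma}\le e^{13\zeta}$. □

**Theorem 2.1.** *Assume (A₁) and (A₂). Then $\mathrm{Gap}>0$ for all $K$, $\gamma$ and $\pi$. Moreover:*

*(a) If $0<\varepsilon\le1$ and $\zeta\le\varepsilon^2/50$, then*

$$\mathrm{Gap}\ge\frac{\lambda}{(1+\varepsilon)K}.$$

*(b) If $\pi$ is uniform and $\gamma K\ge2mD$, then $\mathrm{Gap}\ge m^{-C(1+\gamma)}\lambda/K$, where $C$ is an absolute constant.*

**Proof.** By Lemma 2.1, a bound $\mathrm{Var}\,F\le A\,\mathcal D(F)$ implies $\mathrm{Gap}\ge\lambda/(AK)$. The vector $v$ takes finitely many values, so Lemma 2.2 with large $b$ gives $\mathrm{Gap}>0$.

In both parts below, let $G=F-c$, with $c$ the minimizer in Lemma 2.2. Note that $\mathrm{Var}\,F\le EG^2$, that $\mathcal D(G)=\mathcal D(F)$, and that $\Delta>b$ outside $B_b$.

(a) Take $s$ as in Proposition 2.1 and $b=\varepsilon/5$, so that $1-e^{-b}\ge0.18\varepsilon$. By (9), (12) and (14),

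$$E[G^2;B_b^c]\le\frac{\zeta EG^2+\mathcal D(F)/(s\kappa)}{0.18\varepsilon}\le\frac\varepsilon9\Big(EG^2+\frac{\mathcal D(F)}{800}\Big).$$

By Lemma 2.2, $E[G^2;B_b]\le e^{0.41\varepsilon}\mathcal D(F)\le(1+0.51\varepsilon)\mathcal D(F)$. Adding the two bounds,

$$EG^2\le\frac{1+0.52\varepsilon}{1-\varepsilon/9}\,\mathcal D(F)\le(1+\varepsilon)\mathcal D(F).$$

(b) Here $\gamma_i=\gamma$ and $\kappa\ge2D$. Take $s=1/\{16(1+\gamma)\}$, so that $s\le1$ and $\eta\le1/8$. Let $i_0$ maximize $v_i$, and write $a=a_{i_0}\in[e^{-\gamma},1]$. For $j\ne i_0$, we have $a_j=e^{v_j-\max v-\gamma}$. Thus $(a_i)$ and $(v_i)$ are similarly ordered, and $a_j\le a\,e^{v_j-\max v}$ for all $j$.

Chebyshev's association inequality for the probability vector $(\pi_i\nu_i)$ gives

$$\sum_i\alpha_ir_i\ge\rho\sum_i\alpha_i\nu_i\ge\rho/2.$$

The second inequality follows from (4) and $\sum_i\alpha_iv_i\ge\sum_i\pi_iv_i=0$. Also $\rho\ge a\nu_{i_0}/m\ge a/(2m)$.

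With $z_j^-=v_j-\min v$, we have $\beta_j\le e^{-sz_j^-}$ and $e^{z_j^--\Delta}\le e^{s(z_j^--\Delta)}$. Since $\sum_j\nu_j=m$, this gives $\sum_j\beta_jr_j\le ame^{-s\Delta}$. Now (10) yields

$$\frac{\mathcal LV}{s\kappa V}\le a\Big(\frac{9m}{8}e^{-s\Delta}-\frac3{32m}\Big).$$

Choose $b$ with $e^{sb}=24m^2$. The right side is at most $9m/8$ everywhere, and at most $-3e^{-\gamma}/(64m)$ outside $B_b$. By (9) and Lemma 2.2,

$$EG^2\le\Big\{(1+24m^2e^\gamma)e^{2b+\gamma}+\frac{64me^\gamma}{3s\kappa}\Big\}\mathcal D(F).$$

Since $e^{2b}=(24m^2)^{32(1+\gamma)}$, $m\ge2$ and $\kappa\ge2$, the factor in braces is at most $m^{C(1+\gamma)}$. □

The condition in (a) holds if

$$\gamma=\frac{\varepsilon^4}{1300^2\,\ell},\qquad K\ge\frac{200D}{\varepsilon^2\gamma\,\pi_{\min}}.\tag{15}$$

These constants have not been optimized and are not intended as tuning advice. Part (b) shows that, for uniform $\pi$, even $\gamma=1$ and $K=\lceil2mD\rceil$ lose only a polynomial factor in $m$.

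### 2.3. Monte Carlo integration

Let $\tilde h=h-E_fh$ and $g_*=\tilde hf/f_*$. Importance sampling from the ideal chain has asymptotic variance $\sigma_*^2=\sigma^2_{\theta^*}(g_*)$, in the notation of (19). Put $\tau^2=\int g_*^2f_*$.

Multiplying all weights by $e^{-\kappa}$, we may write the weight of $x$ given $y$ as $w=e^{u_{J(x)}}f(x)/f_*(x)$. By (5),

$$w\,f_y(x)=f(x)/Z.\tag{16}$$

Let $g_y=w\tilde h$ and $\bar w=EZ^{-1}$.

**Theorem 2.2.** *Assume (A₁), let $K\ge2$, $\gamma>0$ and $\pi$ be arbitrary, and start the algorithm from $\Pi$.*

*(a) For every $t$, both $(x_t,w_t)$ and $(x_t',w_t')$ are correctly weighted. For $h\in L^1(f)$, $\widehat h_n\to E_fh$ almost surely.*

*(b) For $h\in L^2(f)$, $\sqrt n(\widehat h_n-E_fh)$ converges in law to $N(0,\sigma^2)$, where*

$$\sigma^2\le\bar w^{-2}\,E\,\sigma_y^2(g_y).$$

The bound in (b) is an average of variances of chains with frozen weights. The feedback between samples and weights adds nothing to it.

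**Proof.** (a) Given the unselected samples $y$, both $x_t$ and $x_t'$ have density $f_y$. By (16),

$$E[w_th(x_t)]=E[w_t'h(x_t')]=\bar wE_fh.$$

The unordered population is a Markov chain, and it is ergodic because $\mathrm{Gap}>0$. Each output and the next population are drawn from a fixed kernel given the current population. The joint stationary chain is therefore ergodic too, and the ergodic theorem applies to both sums in (2).

(b) Put $G_t=\{w_t\tilde h(x_t)+w_t'\tilde h(x_t')\}/2$. It is square integrable, since the weights take finitely many values. Let $X_t$ be the population after iteration $t$. The function $S(X)=E(G_1\mid X_0=X)$ is symmetric with mean zero, so $U=(I-P)^{-1}S$ exists in $L^2(\Pi)$.

The variables $G_t+U(X_t)-U(X_{t-1})$ are stationary ergodic martingale differences. The martingale central limit theorem (Billingsley, 1961) and part (a) give asymptotic normality, with

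$$\bar w^2\sigma^2=E\{G_1+U(X_1)-U(X_0)\}^2=EG_1^2+2E[SU].\tag{17}$$

The cross term vanishes by reversibility, because $G_1$ is unchanged when $X_0$ and $X_1$ are exchanged.

Let $S_y=(g_y+P_yg_y)/2$, which has mean zero under $f_y$. By symmetry,

$$\begin{aligned}E[SU]&=2E[SU]-\mathcal E(U)\\&=E\big[2\langle S_y,U(\cdot,y)\rangle_y-\mathcal E_y(U(\cdot,y))\big]\le E\langle S_y,(I-P_y)^{-1}S_y\rangle_y.\end{aligned}$$

Also $EG_1^2=E\langle g_y,S_y\rangle_y$. Insert both in (17), and apply the spectral theorem for $P_y$ with the identity

$$\frac{1+t}2+\frac2{1-t}\Big(\frac{1+t}2\Big)^2=\frac{1+t}{1-t}.$$

By (19), the result is the stated bound. □

The almost sure convergence extends to any initial law that is absolutely continuous with respect to $\Pi$.

**Theorem 2.3.** *Assume (A₁), (A₂) and $\zeta\le\varepsilon^2/50$, where $0<\varepsilon\le1$. For every $h\in L^2(f)$,*

$$\sigma^2\le(1+15\zeta)\sigma_*^2+27\zeta\tau^2.$$

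*If (A₃) also holds, then $\sigma^2\le(1+\varepsilon)\sigma_*^2$.*

**Proof.** By (16), $\langle g_y,\varphi\rangle_y=Z^{-1}\langle g_*,\varphi\rangle_*$ and $\|g_y\|_y^2\ge Z^{-1}e^{\min u}\tau^2$. Lemma 2.1 and the variational formula (19) give

$$\sigma_y^2(g_y)\le Z^{-1}e^{\max u}(\sigma_*^2+\tau^2)-Z^{-1}e^{\min u}\tau^2.$$

Both $\max_i|u_i|$ and $|\log Z|$ are at most $R=\Delta+\gamma$. By Jensen's inequality, $Ee^{2R}\le\Lambda^{1/2}$, $Ee^{-2R}\ge\Lambda^{-1/2}$, and $\Lambda^{-1/2}\le\bar w^2\le\Lambda^{1/2}$. Theorem 2.2(b) now gives

$$\sigma^2\le\Lambda\sigma_*^2+(\Lambda-\Lambda^{-1})\tau^2.$$

The first claim follows from (13) and $\zeta\le1/50$. Under (A₃), $P_*$ is positive semidefinite, so $\tau^2\le\sigma_*^2$. The second claim follows because $42\zeta\le\varepsilon$. □

Here $n$ counts single MH updates, so the population size does not enter the leading term of the error. It does enter the burn-in.

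**Corollary 2.1.** *Assume (A₁)–(A₃) and $\zeta\le1/50$. Suppose that the initial population has density at most $e^{KL}$ with respect to $f_*^{\otimes K}$. On a finite space, every initial population qualifies with $L=-\log\min_xf_*(x)$. For $0<\delta<1$, discard the first*

$$n_0\ge\frac K\lambda\big\{K(L+D+\gamma K)+2\log(1/\delta)\big\}$$

*iterations. The unordered population is then within $\delta$ of stationarity in total variation. For $h\in L^2(f)$ and $\varrho>0$, the next $n$ iterations satisfy*

$$P\big(|\widehat h_n-E_fh|>\varrho\big)\le\frac{8\sigma_*^2}{n\varrho^2}+\frac{32K}{n\lambda\pi_{\min}}+\delta.$$

**Proof.** By (3), the logarithm of $d\Pi/df_*^{\otimes K}$ has range at most $KD+\gamma K^2/2$. The symmetrized initial density with respect to $\Pi$ is therefore bounded by $M=e^{K(L+D+\gamma K)}$, and its variance is at most $M$. Under (A₃), $P$ is positive semidefinite. The distance after $n_0$ steps is thus at most $M^{1/2}e^{-n_0\mathrm{Gap}}$. This is at most $\delta$, since $\mathrm{Gap}\ge\lambda/(2K)$.

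It remains to consider the stationary chain. For $t\ge1$, $\mathrm{Cov}(G_1,G_{t+1})=E[S\,P^{t-1}S]\ge0$. By (17) and Theorem 2.3,

$$\mathrm{Var}\sum_{t\le n}G_t\le n\bar w^2\sigma^2\le2n\bar w^2\sigma_*^2.$$

The same covariance formula, applied to $(w_t+w_t')/2-\bar w$, bounds the variance of its sum by $3nEw^2/\mathrm{Gap}$. Since $f/f_*\le1/\pi_{\min}$, (16) and (13) give $Ew^2\le\Lambda\bar w^2/\pi_{\min}\le1.3\bar w^2/\pi_{\min}$. That variance is therefore at most $8nK\bar w^2/(\lambda\pi_{\min})$.

An error larger than $\varrho$ requires either $|\sum_tG_t|>n\bar w\varrho/2$ or $\sum_t(w_t+w_t')/2<n\bar w/2$. Chebyshev's inequality completes the proof. □

### 2.4. The necessary size of the population

Fix $\psi$, and consider the targets

$$\psi_{i,s}(x)=\psi(x)e^{-sI(x\in E_i)},\qquad 1\le i\le m,\quad0\le s\le D.$$

They all have the same ideal chain, and one guess $\theta_0$ satisfies (A₂) for all of them.

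Call a scheme *of product form* if its state consists of $K$ samples and an arbitrary auxiliary variable $z$, and its stationary law for the target $\psi_{i,s}$ is

$$\Pi_{i,s}(dX,dz)\propto\prod_{k=1}^K\psi_{i,s}(x^k)\,\mathcal R(dX,dz),$$

where the measure $\mathcal R$ does not depend on $(i,s)$. This covers (3), with the quadratic penalty replaced by any other fixed interaction.

**Theorem 2.4.** *Let $Q=mD/(4K+2m)$. For every scheme of product form there is an index $i$ with the following properties.*

*(a) For some $s$, every kernel that preserves $\Pi_{i,s}$ and moves at most one sample per step moves a sample into or out of $E_i$ with stationary probability at most $4e^{-Q}$.*

*(b) Let $w^1,\dots,w^K\ge0$ be functions of the state, not depending on $s$. Suppose that, for every $s$, the mean of the measure $\sum_kw^k\delta_{x^k}$ under $\Pi_{i,s}$ is a finite positive multiple of $\psi_{i,s}$. Let $W_1$ and $W_2$ be the total weights in $E_i$ and in its complement. Then, for some $s$ and some $j\in\{1,2\}$,*

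$$E_{i,s}W_j^2\ge\frac{e^Q}{14}\,(E_{i,s}W_j)^2.$$

**Proof.** At $s=0$ the law does not depend on $i$. Choose $i$ with $EN_i\le K/m$ under this law. Since $\Pi_{i,s}\propto e^{-sN_i}\Pi_{i,0}$, the lower median of $N_i$ is nonincreasing in $s$. By Markov's inequality, it is at most $2K/m$ at $s=0$. It therefore takes at most $2K/m+1$ values, and it equals a constant $n$ on some interval $(s_0-Q,s_0+Q)\subset[0,D]$.

On the closure of this interval, the events $\{N_i>n\}$ and $\{N_i<n\}$ both have odds at most one. Increasing $s$ by $t$ multiplies the odds of the first by at most $e^{-t}$. Decreasing $s$ by $t$ does the same for the second. Hence

$$\Pi_{i,s}(N_i\ne n)\le2e^{|s-s_0|-Q},\qquad|s-s_0|\le Q.$$

(a) Take $s=s_0$. A step of the stated kind changes $N_i$, so $N_i\ne n$ either before or after it.

(b) The claim is trivial if $Q<1$. Otherwise, let $A$ be the largest of the four ratios $E_{i,s}W_j^2/(E_{i,s}W_j)^2$, for $s=s_0\pm1$ and $j=1,2$. Put $t=(2Ae^{1-Q})^{1/2}$. By the Cauchy–Schwarz inequality, the event $\{N_i\ne n\}$ contributes at most a fraction $t$ of each of the four means.

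Suppose that $t<1$. The ratio $E(W_1\mid N_i=n)/E(W_2\mid N_i=n)$ does not depend on $s$. At $s=s_0\pm1$, it is within a factor $(1-t)^{\pm1}$ of $E_{i,s}W_1/E_{i,s}W_2$. By correct weighting, the latter ratio is proportional to $e^{-s}$. Hence $(1-t)^2\le e^{-2}$.

In all cases, then, $t\ge1-e^{-1}$, which gives $A\ge e^Q/14$. □

For a single sample from the ideal chain, the ratios in (b) are at most $1/\pi_{\min}$. Keeping them below $T\ge1$ with a scheme as in (b) requires

$$K\ge\frac{mD}{4\log(14T)}-\frac m2,$$

whatever moves the scheme uses. For uniform $\pi$, fixed $\varepsilon$, $T$ polynomial in $m$, and $D$ large compared with $\log m$, the population size (15) is thus optimal in this class up to a factor of order $\log^2m$.

## 3. An illustrative example

We modify the 10-state example of Liang (2009) so that the barrier height is a parameter. For $B\ge\log100$, let

$$(\psi(1),\dots,\psi(10))=(1,\ e^B,\ 2,\ 1,\ 3,\ 3,\ 1,\ 2e^B,\ 2,\ 1).$$

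Keep his partition $\{8\},\{2\},\{5,6\},\{3,9\},\{1,4,7,10\}$ and uniform $\pi$. Use a local proposal, which selects each existing neighbour $x\pm1$ with probability $1/4$ and otherwise stays put. Let $h(x)=I(x\le4)$.

For the MH algorithm, $0.22\le\mathrm{Var}_fh\le0.25$, and the Dirichlet form of $h$ is at most $e^{-B}/12$. Taking $\varphi$ proportional to $\tilde h$ in (19) shows that its asymptotic variance is at least $24(0.22)^2e^B-0.25\ge e^B$.

For the ideal chain, $f_*\ge1/20$ at every state. Hence

$$\mathrm{Var}_{f_*}\varphi\le\tfrac14(\max\varphi-\min\varphi)^2\le\tfrac94\sum_{x=1}^9\{\varphi(x+1)-\varphi(x)\}^2\le180\,\mathcal E_*(\varphi).$$

Thus $\lambda\ge1/180$. Since $\tau^2\le5/4$, we get $\sigma_*^2\le2\tau^2/\lambda\le450$.

Now run equilibrium SAMC with $\theta_0=0$, for which $D=B$ is valid. By (15) with $\varepsilon=1$, a gain independent of $B$ and a population of size $O(B)$ give $\sigma^2\le900$ for every $B$. For fixed $\delta$, Corollary 2.1 gives a burn-in of $O(B^3)$ iterations, even if all the samples start in the same mode. The exponential dependence on the barrier is removed, and the gain is never reduced.

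## Appendix

The proposal moves from $x$ to $x'\ne x$ with density $q(x,x')$ and stays at $x$ with the remaining probability. Write $\langle\cdot,\cdot\rangle_\theta$ for the inner product of $L^2(f_\theta)$. The Dirichlet form of $P_\theta$ is

$$\mathcal E_\theta(\varphi)=\frac12\iint\min\{f_\theta(x)q(x,x'),\,f_\theta(x')q(x',x)\}\,\{\varphi(x)-\varphi(x')\}^2\,dx\,dx'.\tag{18}$$

**(A₁)** The ideal chain has a spectral gap: $\lambda=\inf_\varphi\mathcal E_*(\varphi)/\mathrm{Var}_{f_*}\varphi>0$.

**(A₂)** The number $D\ge1$ satisfies $\max_i(\theta_{0i}-\theta_i^*)-\min_i(\theta_{0i}-\theta_i^*)\le D$.

**(A₃)** At every state, the proposal stays put with probability at least $1/2$.

Under (A₃), every $P_\theta$ is positive semidefinite. Under (A₁), every $P_\theta$ has a positive gap, possibly very small, because $f_\theta/f_*$ is bounded above and away from zero. For $g\in L^2(f_\theta)$ of mean zero, its asymptotic variance is

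$$\sigma_\theta^2(g)=\big\langle g,(I+P_\theta)(I-P_\theta)^{-1}g\big\rangle_\theta=2\sup_\varphi\{2\langle g,\varphi\rangle_\theta-\mathcal E_\theta(\varphi)\}-\|g\|_\theta^2.\tag{19}$$
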